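\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\title[Worst-case coverage of a Cauchy confidence disc]{Worst-case coverage of the geometric-mean confidence disc for Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{abstract}
Akaoka, Okamura and Otobe used the complex geometric mean of a Cauchy sample to build a disc that misses each fixed parameter with limiting probability $\alpha$. We show that the worst case over the parameter is instead asymptotic to $\sqrt{\pi/(\pi-2)}\,\alpha^{1/\pi}/\sqrt{\log(1/\alpha)}$ as $\alpha\to0$. For their upper confidence limit for the scale we find the limiting worst case exactly, at every level. Both results come from an exact tail inequality for a self-normalized sum, which also gives an explicit disc valid in finite samples. Finally, we prove that subtracting the median restores the nominal level uniformly, and we confirm their conjecture that the resulting estimator is strongly consistent.
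\end{abstract}
\maketitle

\section{Introduction}
The Cauchy distribution has no mean, but its logarithm has moments of all orders. Let $X_1,X_2,\ldots$ be independent Cauchy variables with location $\mu$ and scale $\sigma>0$. Following McCullagh \cite{McC}, we write $\gamma=\mu+i\sigma$. With $\log x=\log|x|+i\pi1_{\{x<0\}}$, put
\[
L_N=\frac1N\sum_{j=1}^N\log X_j,\qquad P_N=e^{L_N},\qquad
V_N=\frac1{N-1}\sum_{j=1}^N|\log X_j-L_N|^2 .
\]
The geometric mean $P_N$ is unbiased for $\gamma$ when $N\ge2$ \cite{AOO,AOO2}. Akaoka, Okamura and Otobe \cite[Theorem 3.5]{AOO} proved that, for each fixed $\gamma$, the disc
\[
D_N(\alpha)=B\Bigl(P_N,\ |P_N|\sqrt{V_N\log(1/\alpha)/N}\Bigr)
\]
contains $\gamma$ with probability tending to $1-\alpha$. Here $B(p,r)$ is the closed disc with centre $p$ and radius $r$; see Remark \ref{rem:variance} for the normalization of $V_N$. They also gave a confidence interval for $\sigma$, whose upper end is
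\[
U_N(t)=\im P_N+t\,|P_N|\sqrt{V_N/(2N)},
\]
with $t$ a standard normal quantile.

The level of a confidence region is its smallest coverage over all parameters, and a limit for fixed $\gamma$ does not determine it. It is observed in \cite[\S4.4]{AOO} that, when $|\mu|/\sigma$ is large, all the observations may have the same sign, and then $P_N$ estimates $\sigma$ by zero. This leads us to ask: \emph{what is the true level of $D_N(\alpha)$?} One might expect zero. Indeed, $N\im L_N/\pi$ is binomial, and the Wald interval for a binomial proportion has infimal coverage zero (see \cite{BCD}). It turns out that the real parts of the logarithms prevent this collapse, by an amount that can be computed.

The question concerns a self-normalized sum. For symmetric summands, Efron \cite{Efron} reduced such sums to Rademacher sums, for which Bentkus and Dzindzalieta \cite{BD} found the best Gaussian comparison. Pinelis \cite{Pinelis} obtained exact inequalities under a bound on the asymmetry. For a fixed law, Logan, Mallows, Rice and Shepp \cite{LMRS} studied the limits in stable domains of attraction, Shao \cite{Shao} found large and moderate deviation rates, and Gin\'e, G\"otze and Mason \cite{GGM} showed that tightness implies sub-Gaussian tails. The Cram\'er-type theorem of Jing, Shao and Wang \cite{JSW} allows the law to vary, but is informative only when the Lyapunov ratio is small. In our worst case the law changes with $N$, and both the asymmetry and the Lyapunov ratio diverge. To our knowledge, no bound on the coverage of $D_N(\alpha)$ that is uniform in $\gamma$ has been given.

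Let $G$ denote a real standard normal variable, so that $\erfc(x)=\PP(|G|\ge\sqrt2\,x)$ for $x\ge0$. We set
\[
Y_j=\log X_j-\log\gamma,\qquad Q_N=\sum_{j=1}^N|Y_j|^2,\qquad T_N=\frac{Y_1+\dots+Y_N}{\sqrt{Q_N}} .
\]
Our basic result (Theorem \ref{thm:exact}) is the identity
\[
\sup_{N\ge1}\ \sup_\gamma\ \PP_\gamma(\im T_N\le-R)=\erfc(R/\sqrt\pi)\qquad\text{for every }R>0 .
\]
From it we deduce (Theorem \ref{thm:coverage}) that the limiting worst-case error of $D_N(\alpha)$ is asymptotic to
\[
\sqrt{\frac{\pi}{\pi-2}}\ \frac{\alpha^{1/\pi}}{\sqrt{\log(1/\alpha)}}\qquad(\alpha\to0),
\]
and that the limiting worst-case error of $U_N(t)$ is exactly $\PP(|G|>t/\sqrt\pi)$. Thus an upper limit for $\sigma$ with nominal error $2.5\%$ has worst-case error $26.9\%$ in large samples. For small $\alpha$ the disc is repaired by multiplying its radius by $\sqrt\pi$, and by no smaller constant. Corollary \ref{cor:finite} gives a disc that is valid for all $\gamma$ in finite samples.

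The proof has two ingredients, both given in Section \ref{sec:aux}. First, $\frac\pi2|Y_j|^2$ stochastically dominates the time that Brownian motion needs to embed $\im Y_j$. Second, an embedded sum divided by the square root of its embedding time has upper tail at most that of $|G|$. In Section \ref{sec:median} we list some numerical values and treat the other natural repair, subtraction of the median. There we also prove the conjecture stated in \cite[\S4.6]{AOO}.

\section{Auxiliary estimates for logarithms and exit times}\label{sec:aux}
We write $\theta=\arg\gamma\in(0,\pi)$ and $Y_j=\xi_j+i\eta_j$, and drop the index for a generic summand. For $0<a<\pi$ let
\[
f_a(x)=\frac1{2\pi}\,\frac{\sin a}{\cosh x-\cos a}.
\]
The substitution $X=\pm|\gamma|e^x$ in the Cauchy density gives
\begin{equation}\label{eq:law}
\PP(\xi\in dx,\ \eta=-\theta)=f_\theta(x)\,dx,\qquad
\PP(\xi\in dx,\ \eta=\pi-\theta)=f_{\pi-\theta}(x)\,dx .
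\end{equation}
So the law of $Y$ depends only on $\theta$, and replacing $\theta$ by $\pi-\theta$ conjugates $Y$. Each $f_a$ is even and decreases in $|x|$. For $x>0$, integration gives two expressions for $F_a(x):=\int_{-x}^xf_a$:
\begin{equation}\label{eq:F}
F_a(x)=1-\frac2\pi\arctan\Bigl(\tan\frac a2\,\coth\frac x2\Bigr)
=1-\frac a\pi-\frac2\pi\int_0^{e^{-x}}\frac{\sin a\ dv}{1-2v\cos a+v^2}.
\end{equation}
We recall from \cite[Section 2]{AOO} that
\begin{equation}\label{eq:moments}
\E[Y]=\E[Y^2]=0,\qquad \E[|Y|^2]=2\theta(\pi-\theta).
\end{equation}

Let $h(a,u)$ be the probability that a standard Brownian motion started at $a$ has left $(0,\pi)$ by time $u$, and has done so at $0$. Its classical eigenfunction expansion is
\begin{equation}\label{eq:h}
h(a,u)=1-\frac a\pi-\frac2\pi\sum_{n=1}^\infty\frac{\sin na}{n}\,e^{-n^2u/2}.
\end{equation}

\begin{lemma}\label{lem:heat}
If $0<a<\pi$ and $x>0$, then $F_a(x)\le h\bigl(a,\frac\pi2(a^2+x^2)\bigr)$.
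\end{lemma}
\begin{proof}
Put $\rho=\sqrt{a^2+x^2}$ and $u=\pi\rho^2/2$.

Suppose first that $\rho\ge3/2$. In \eqref{eq:F} we use $x\le\rho$ and $1-2v\cos a+v^2\le(1+v)^2$. In \eqref{eq:h} we use $|\sin na|\le n\sin a$. This gives
\[
h(a,u)-F_a(x)\ge\frac{2\sin a}{\pi}\Bigl(\frac1{e^\rho+1}-\sum_{n=1}^\infty e^{-\pi n^2\rho^2/4}\Bigr).
\]
Each term of $(e^\rho+1)\sum_{n\ge1}e^{-\pi n^2\rho^2/4}$ decreases on $[3/2,\infty)$. At $\rho=3/2$ the total is less than $5.5\times0.172<1$. This settles the first case.

Now let $\rho<3/2$, and put $m=1+\rho^2/13$, so that $m^2<3/2$. Since $h_{aa}=2h_u\ge0$, the function $h(\cdot,u)$ lies above its tangent at $0$. By \eqref{eq:h} and Poisson summation,
\[
-h_a(0,u)=\frac1\pi\sum_{n\in\Z}e^{-\pi n^2\rho^2/4}=\frac2{\pi\rho}\sum_{n\in\Z}e^{-4\pi n^2/\rho^2}.
\]
With $z=4\pi/\rho^2$, the last sum is at most
\[
1+\frac2{e^z-1}\le1+\frac4{z^2}=1+\frac{\rho^4}{4\pi^2}\le m .
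\]
Writing $a=\rho\sin\phi$ and $x=\rho\cos\phi$, we obtain $h(a,u)\ge1-\frac2\pi m\sin\phi$.

On the other hand, $\tan(a/2)\ge(a/2)(1+a^2/12)$ and
\[
\frac x2\coth\frac x2=1+\sum_{n=1}^\infty\frac{2x^2}{x^2+4\pi^2n^2}
\ge1+\frac{x^2/12}{1+x^2/(4\pi^2)}\ge1+\frac{x^2}{13}.
\]
Hence \eqref{eq:F} gives $F_a(x)\le1-\frac2\pi\arctan(m\tan\phi)$. It remains to see that $\arctan(m\tan\phi)\ge m\sin\phi$ on $[0,\pi/2)$. Both sides vanish at $0$, and the derivative of the left side is
\[
\frac{m}{1+(m^2-1)\sin^2\phi}\ge m\Bigl(1-\frac12\sin^2\phi\Bigr)\ge m\cos\phi .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:coupling}
There is a random variable $\tau\le\frac\pi2|Y|^2$ such that $(\eta,\tau)$ has the law of the exit place and exit time from $(-\theta,\pi-\theta)$ of a standard Brownian motion started at $0$.
\end{corollary}
\begin{proof}
Both $\eta$ and the exit place are centred and take the values $-\theta$ and $\pi-\theta$, so they have the same law. Apply Lemma \ref{lem:heat} with $a=\theta$ and with $a=\pi-\theta$. By \eqref{eq:law}, given either of the two values, $\frac\pi2|Y|^2$ is stochastically larger than the exit time. The conditional quantile coupling gives $\tau$.
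\end{proof}

For $N=1$ the next proposition follows from the reflection principle. For general $N$ we combine three standard tools: exponential tilting, the Margulis--Russo differentiation formula, and Bernstein's theorem that the completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures \cite[XIII.4]{Feller}.

\begin{proposition}\label{prop:brownian}
Let $a_j,b_j>0$. Let $(\eta_j,\tau_j)$, $1\le j\le N$, be the exit places and exit times from $(-a_j,b_j)$ of independent standard Brownian motions started at $0$. Put $S=\sum_j\eta_j$ and $A=\sum_j\tau_j$. Then
\[
\PP\bigl(S\ge r\sqrt A\bigr)\le\PP(|G|\ge r)\qquad\text{for every }r>0 .
\]
\end{proposition}
\begin{proof}
For $s>0$ write $\nu=\sqrt{2s}$. By optional stopping, $\E[e^{\nu\eta_j-s\tau_j}]=1$. Let $\PP^s$ be the probability measure with density $e^{\nu S-sA}$. Under $\PP^s$ the $\eta_j$ are independent, and
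\[
p_j(s):=\PP^s(\eta_j=-a_j)=e^{-\nu a_j}\beta_j(s),\qquad
\beta_j(s):=\E[e^{-s\tau_j};\ \eta_j=-a_j].
\]
Put $S_j=S-\eta_j$ and $A_j=A-\tau_j$. For $\ell>0$ let
\[
H(\ell,s)=\PP^s(S<\ell),\qquad C_{j,\ell}=\{S_j-a_j<\ell\le S_j+b_j\}.
\]
The quantity $H$ is a polynomial in $p_1,\dots,p_N$, and $\partial H/\partial p_j=\PP^s(C_{j,\ell})$. Since $d\nu/ds=1/\nu$, the function $\Psi_\ell(s):=-e^{-\nu\ell}\,\partial_sH(\ell,s)$ satisfies
\[
\Psi_\ell(s)=\sum_{j=1}^N\Bigl(\frac{a_j\beta_j(s)}{\nu}-\beta_j'(s)\Bigr)\,
\E\bigl[e^{-sA_j-\nu(\ell+a_j-S_j)};\ C_{j,\ell}\bigr].
\]
The functions $\beta_j$, $-\beta_j'$, $1/\nu$, $e^{-cs}$ and $e^{-c\nu}$ $(c\ge0)$ are completely monotone in $s$. Moreover $\ell+a_j-S_j>0$ on $C_{j,\ell}$. Complete monotonicity is preserved by products and by convergent positive mixtures, so $\Psi_\ell$ is completely monotone.

Fix $z>0$ and consider $g(\ell)=H(\ell,z/\ell^2)$. Along this curve $\nu\ell=\sqrt{2z}$. We have $g(\ell)=1$ for $\ell>\sum_jb_j$. We also have $g(0+)=0$, because $p_j(s)\to0$ as $s\to\infty$. At each of the finitely many positive values $\ell$ of $S$, the function $g$ jumps by
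\[
\PP^{z/\ell^2}(S=\ell)=e^{\sqrt{2z}}\,\E[e^{-zA/S^2};\ S=\ell].
\]
Elsewhere $g$ is smooth, with $g'(\ell)=2z\,e^{\sqrt{2z}}\ell^{-3}\Psi_\ell(z/\ell^2)\ge0$. The total increase of $g$ is $1$, and therefore
\begin{equation}\label{eq:key}
\frac{e^{-\sqrt{2z}}-\E[e^{-zA/S^2};\ S>0]}{z}=2\int_0^\infty\Psi_\ell(z/\ell^2)\,\frac{d\ell}{\ell^3}.
\end{equation}

The right side of \eqref{eq:key} is completely monotone in $z$. Since $\E[e^{-z/G^2}]=e^{-\sqrt{2z}}$, the left side equals $\int_0^\infty e^{-zv}\Delta(v)\,dv$, where
\[
\Delta(v)=\PP(G^{-2}\le v)-\PP(S>0,\ A/S^2\le v).
\]
By Bernstein's theorem and the uniqueness of Laplace transforms, $\Delta\ge0$ almost everywhere. By right-continuity, $\Delta\ge0$ everywhere. We conclude by taking $v=r^{-2}$.
\end{proof}

\begin{remark}
Skorokhod's embedding of a centred law uses the exit from an independent random interval. By conditioning on the intervals, the bound $\PP(S>0,\ S\ge r\sqrt A)\le\PP(|G|\ge r)$ extends to this embedding of any finite sum of independent centred variables.
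\end{remark}

\section{Exact tail bound for the self-normalized sum}
We begin with the limit of $T_N$ in two regimes. Let $Z_{0,1}$ be a standard complex normal variable, that is, one with independent $N(0,1/2)$ real and imaginary parts.

\begin{lemma}\label{lem:regimes}
Let the sample of size $N$ have parameter $\gamma_N$, and put $\theta_N=\arg\gamma_N$.
\begin{enumerate}
\item If $N\sin\theta_N\to\infty$, then $T_N\to Z_{0,1}$ in law.
\item If $N\theta_N\to0$, then $Q_N/(N\theta_N)^2\to\frac2\pi G^{-2}$ and $\im T_N\to-\sqrt{\pi/2}\,|G|$ in law, and $\sum_j\eta_j^2/Q_N\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
We write $\theta$ for $\theta_N$.

(1) Both densities in \eqref{eq:law} are at most $\sin\theta/(2\pi(\cosh x-1))$, and $\eta^4\le\pi^2|Y|^2$. By \eqref{eq:moments}, $v:=\E[|Y|^2]$ is comparable to $\sin\theta$. Hence $\E[|Y|^4]\le C\sin\theta$ and $\E[|Y|^4]/(Nv^2)\to0$. Lyapunov's theorem and \eqref{eq:moments} give $\sum_jY_j/\sqrt{Nv}\to Z_{0,1}$ in law. Chebyshev's inequality gives $Q_N/(Nv)\to1$ in probability.

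(2) Put $\delta=N\theta$. For $y\ne0$, the quantity $N\delta f_\theta(\delta y)$ is bounded by $1/(\pi y^2)$ and converges to it. Also $N\PP(\eta=\pi-\theta)=\delta/\pi\to0$. So for $z>0$, by dominated convergence,
\[
N\,\E\bigl[1-e^{-z\xi^2/\delta^2}\bigr]\to\int_{-\infty}^\infty\frac{1-e^{-zy^2}}{\pi y^2}\,dy=2\sqrt{z/\pi}.
\]
Thus the Laplace transform of $\sum_j\xi_j^2/\delta^2$ tends to $e^{-2\sqrt{z/\pi}}$, which is that of $\frac2\pi G^{-2}$. With probability tending to $1$, every $\eta_j$ equals $-\theta$. In that case $\sum_j\eta_j=-\delta$ and $\sum_j\eta_j^2=\delta^2/N$. The three assertions follow.
\end{proof}

To pass from $\im T_N$ to $|T_N|$ we use Efron's conditioning \cite{Efron}. Let $\G$ be the $\sigma$-field generated by the $|\xi_j|$ and the $\eta_j$. Then $Q_N$ and $\im T_N$ are $\G$-measurable. Since $f_a$ is even, given $\G$ we have
\begin{equation}\label{eq:rademacher}
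\re T_N=\sum_jc_j\omega_j,\qquad c_j=\frac{|\xi_j|}{\sqrt{Q_N}},\qquad\sum_jc_j^2\le1,
\end{equation}
where the $\omega_j$ are independent uniform signs. Let $\zeta$ be independent of the sample, with $\PP(\zeta>y)=\min\{1,2e^{-y/2}\}$. By Hoeffding's inequality, $(\re T_N)^2$ is stochastically smaller than $\zeta$, conditionally on $\G$.

\begin{theorem}\label{thm:exact}
For every $R>0$ and either choice of sign,
\begin{equation}\label{eq:exact}
\sup_{N\ge1}\ \sup_\gamma\ \PP_\gamma(\pm\im T_N\ge R)=\erfc(R/\sqrt\pi).
\end{equation}
Moreover, for every $N$, $\gamma$ and $R>0$,
\begin{equation}\label{eq:modulus}
\PP_\gamma(|T_N|\ge R)\le5.5\,e^{-R^2/\pi}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Corollary \ref{cor:coupling} to each $Y_j$. Then $Q_N\ge\frac2\pi\sum_j\tau_j$. Proposition \ref{prop:brownian}, applied to the pairs $(\pm\eta_j,\tau_j)$, gives
\[
\PP_\gamma(\pm\im T_N\ge R)\le\PP\bigl(|G|\ge R\sqrt{2/\pi}\bigr)=\erfc(R/\sqrt\pi).
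\]
Lemma \ref{lem:regimes}(2) and the symmetry $\theta\mapsto\pi-\theta$ show that this value is approached. This proves \eqref{eq:exact}.

Next, $\PP((\im T_N)^2\ge y)\le e^{1/4-y/\pi}$ for all real $y$. This is trivial for $y\le\pi/4$. For larger $y$ it follows from \eqref{eq:exact}, because $e^{z^2}\erfc(z)$ decreases and $2\erfc(1/2)<1$. Hence
\[
\PP(|T_N|\ge R)\le\PP\bigl((\im T_N)^2\ge R^2-\zeta\bigr)\le e^{1/4}\,\E[e^{\zeta/\pi}]\,e^{-R^2/\pi}.
\]
The constant equals $e^{1/4}\,2^{2/\pi}\pi/(\pi-2)=5.49\ldots$.
\end{proof}

To find the exact asymptotics of the tail of $|T_N|$, we need two more facts. Only one sign of $\im T_N$ contributes, and the coefficients in \eqref{eq:rademacher} are typically small when $|\im T_N|$ is large. Put
\[
q(y)=\erfc\bigl(\sqrt{y/\pi}\bigr)+e^{-y/2}\quad(y>0),\qquad q(y)=1\quad(y\le0).
\]

\begin{lemma}\label{lem:two}
Let $0<\e<1$ and $E_\e=\{\max_j\xi_j^2>\e Q_N\}$. For all $N$, $\gamma$ and real $y$,
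\begin{enumerate}
\item $\PP((\im T_N)^2\ge y)\le q(y)$;
\item $\PP(\{(\im T_N)^2\ge y\}\cap E_\e)\le(8/\e)\,q\bigl(y/(1-3\e/4)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $y>0$ and $p:=\theta/\pi\le1/2$.

(1) By \eqref{eq:exact}, it suffices to show that $\PP(\im T_N\ge\sqrt y)\le e^{-y/2}$. The number $K$ of negative observations is binomial with parameters $N$ and $p$. If $K=N(p+d)$, then
\[
\sum_j\eta_j=\pi Nd,\qquad Q_N\ge\sum_j\eta_j^2=\pi^2Nv(d),\qquad v(d):=p(1-p)+d(1-2p).
\]
So $\im T_N\ge\sqrt y$ forces $d>0$ and $Nd^2\ge y\,v(d)$. Take the least attainable $d$ with these two properties; if there is none, the event is empty. We have $t(1-t)\le v(d)$ for $p\le t\le p+d$. Chernoff's bound therefore gives
\[
\PP\bigl(K\ge N(p+d)\bigr)\le\exp\Bigl(-N\int_p^{p+d}\frac{p+d-t}{t(1-t)}\,dt\Bigr)
\le\exp\Bigl(-\frac{Nd^2}{2v(d)}\Bigr)\le e^{-y/2}.
\]

(2) Put $\kappa=1-3\e/4$. Fix $j$, and consider the map that halves $\xi_j$ and keeps all other coordinates. It has Jacobian $1/2$, and by \eqref{eq:law} it does not decrease the joint density. On $\{\xi_j^2>\e Q_N\}$ it multiplies $Q_N$ by at most $\kappa$. Therefore
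\[
\PP\bigl((\im T_N)^2\ge y,\ \xi_j^2>\e Q_N\bigr)\le2\,\PP\bigl((\im T_N)^2\ge y/\kappa,\ \xi_j^2>\e Q_N/4\bigr).
\]
At most $4/\e$ indices satisfy $\xi_j^2>\e Q_N/4$. We sum over $j$ and use (1).
\end{proof}

\begin{proposition}\label{prop:tail}
Put $c_*=\sqrt{\pi/(\pi-2)}$ and $w(x)=x^{-1/2}e^{-x/\pi}$. Suppose that $N\arg\gamma_N\to0$. As $x\to\infty$, both
\[
\sup_{N\ge1}\ \sup_\gamma\ \PP_\gamma(|T_N|^2\ge x)\qquad\text{and}\qquad
\liminf_{N\to\infty}\PP_{\gamma_N}(|T_N|^2>x)
\]
are asymptotic to $c_*w(x)$.
\end{proposition}
\begin{proof}
It suffices to bound the first quantity from above and the second from below.

Let $k\ge0$ be a bounded measurable function on the line with $k(x)\sim w(x)$ as $x\to\infty$. Let $\zeta'\ge0$ be stochastically smaller than $\zeta$. Then
\begin{equation}\label{eq:convolution}
\E[k(x-\zeta')]\sim w(x)\,\E[e^{\zeta'/\pi}].
\end{equation}
Indeed, $k(y)\le C(1+y_+)^{-1/2}e^{-y/\pi}$ for all $y$. So $k(x-\zeta')/w(x)$ is dominated by $C\sqrt{1+\zeta'}\,e^{\zeta'/\pi}$, which is integrable because $\pi>2$. We will use \eqref{eq:convolution} for $k=q$ and for $k(y)=\PP(\frac\pi2G^2>y)$.

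Fix $0<\e\le1/3$, and consider all finite sequences $(c_j)$ with $\sum_jc_j^2\le1$ and $\max_jc_j^2\le\e$. Let $\psi_\e^+(y)$ be the supremum of $\PP((\sum_jc_j\omega_j)^2>y)$ over these sequences. Let $\psi_\e^-(y)$ be the infimum over those that also satisfy $\sum_jc_j^2\ge1-\e$. Take $\zeta_\e^\pm$ independent of the sample, with $\PP(\zeta_\e^\pm>y)=\psi_\e^\pm(y+)$. Both variables are stochastically smaller than $\zeta$.

By Lindeberg's theorem, $\sum_jc_j\omega_j\to\sqrt v\,G$ in law whenever $\max_jc_j^2\to0$ and $\sum_jc_j^2\to v$. Hence $\zeta_\e^\pm\to G^2$ in law as $\e\to0$. By uniform integrability,
\begin{equation}\label{eq:cstar}
\lim_{\e\to0}\E[e^{\zeta_\e^\pm/\pi}]=\E[e^{G^2/\pi}]=c_* .
\end{equation}

Put $\kappa=1-3\e/4$, so that $2<\kappa\pi<\pi$. Since $q(y)\le2e^{-y/\pi}$, Lemma \ref{lem:two}(2) gives
\[
\PP\bigl(\{(\im T_N)^2+\zeta\ge x\}\cap E_\e\bigr)\le\frac{16}\e\,\E[e^{\zeta/(\kappa\pi)}]\,e^{-x/(\kappa\pi)}=:r_\e(x).
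\]
Here $r_\e(x)=o(w(x))$, and $r_\e$ depends on neither $N$ nor $\gamma$.

The event $E_\e$ belongs to $\G$. Conditioning on $\G$ and using \eqref{eq:rademacher} and Lemma \ref{lem:two}(1), we get
\[
\PP(|T_N|^2\ge x)\le\E[q(x-\zeta_\e^+)]+r_\e(x).
\]
The same conditioning gives
\[
\PP(|T_N|^2>x)\ge\PP\bigl((\im T_N)^2+\zeta_\e^->x\bigr)-r_\e(x)-\PP\Bigl(\sum_j\eta_j^2>\e Q_N\Bigr).
\]
Along $\gamma_N$, the last right side tends to $\PP(\frac\pi2G^2+\zeta_\e^->x)-r_\e(x)$ by Lemma \ref{lem:regimes}(2). In both bounds we divide by $w(x)$ and let $x\to\infty$, using \eqref{eq:convolution}. Then we let $\e\to0$, using \eqref{eq:cstar}.
\end{proof}

\section{Worst-case coverage and a finite-sample confidence disc}
For $N\ge2$ let
\[
W_N=\frac{\sqrt N\,(P_N-\gamma)}{P_N\sqrt{V_N}},
\]
so that $\gamma\notin D_N(\alpha)$ if and only if $|W_N|^2>\log(1/\alpha)$. With $\overline Y=N^{-1}\sum_jY_j$ denoting the sample mean, we have
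\begin{equation}\label{eq:algebra}
\gamma=P_Ne^{-\overline Y},\qquad(N-1)V_N=Q_N-N|\overline Y|^2=Q_N\bigl(1-|T_N|^2/N\bigr).
\end{equation}

\begin{lemma}\label{lem:transfer}
As $N\to\infty$, both $\overline Y$ and $W_N-T_N$ tend to $0$ in probability, uniformly in $\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:moments}, $\E[|\overline Y|^2]\le\pi^2/(2N)$. By \eqref{eq:algebra},
\[
W_N=T_N\cdot\frac{1-e^{-\overline Y}}{\overline Y}\cdot\sqrt{\frac{N-1}{N-|T_N|^2}},
\]
and $T_N$ is tight uniformly in $N$ and $\gamma$ by \eqref{eq:modulus}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:coverage}
The disc $D_N(\alpha)$ and the upper limit $U_N(t)$ satisfy the following.
\begin{enumerate}
\item As $\alpha\to0$,
\[
\limsup_{N\to\infty}\ \sup_\gamma\ \PP_\gamma\bigl(\gamma\notin D_N(\alpha)\bigr)\sim
\sqrt{\frac\pi{\pi-2}}\ \frac{\alpha^{1/\pi}}{\sqrt{\log(1/\alpha)}},
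\]
and the same holds with $\liminf$ in place of $\limsup$.
\item For every $t>0$,
\[
\lim_{N\to\infty}\ \sup_\gamma\ \PP_\gamma\bigl(\sigma>U_N(t)\bigr)=\PP\bigl(|G|>t/\sqrt\pi\bigr).
\]
\item If $N\im\gamma_N/|\gamma_N|\to\infty$, then $\PP_{\gamma_N}(\gamma_N\notin D_N(\alpha))\to\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $x=\log(1/\alpha)$ and fix $d>0$. By Lemma \ref{lem:transfer}, uniformly in $\gamma$ as $N\to\infty$,
\[
\PP(|T_N|^2>x+d)-o(1)\le\PP(|W_N|^2>x)\le\PP(|T_N|^2\ge x-d)+o(1).
\]
We apply Proposition \ref{prop:tail}, note that $w(x\pm d)\sim e^{\mp d/\pi}w(x)$, and let $d\to0$.

(2) The event in question is $\{J_N<-t/\sqrt2\}$, where $J_N=\im(W_NP_N/|P_N|)$. Since $P_N/|P_N|=e^{i\theta}e^{i\im\overline Y}$, Lemma \ref{lem:transfer} shows that $J_N-\im(e^{i\theta}T_N)\to0$ in probability, uniformly in $\gamma$.

For the upper bound it suffices, by compactness, to consider subsequences of parameters along which $\theta_N\to\theta_*\in[0,\pi]$. If $\theta_*\in\{0,\pi\}$, then $J_N\mp\im T_N\to0$ in probability. By \eqref{eq:exact} and the continuity of $\erfc$, the upper limit of the probability is then at most
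\[
\erfc\bigl(t/\sqrt{2\pi}\bigr)=\PP\bigl(|G|>t/\sqrt\pi\bigr).
\]
If $0<\theta_*<\pi$, Lemma \ref{lem:regimes}(1) gives the smaller limit $\PP(G>t)$. Finally, Lemma \ref{lem:regimes}(2) shows that the bound is attained in the limit when $N\theta_N\to0$.

(3) This follows from Lemmas \ref{lem:regimes}(1) and \ref{lem:transfer}, since $\PP(|Z_{0,1}|^2>x)=e^{-x}$.
\end{proof}

\begin{corollary}
Let $c>0$, and multiply the radius of $D_N(\alpha)$ by $c$. The upper limit as $N\to\infty$ of the worst-case error is at most $\alpha$ for all sufficiently small $\alpha$ if and only if $c\ge\sqrt\pi$.
\end{corollary}
\begin{proof}
The new disc is $D_N(\alpha^{c^2})$, to which Theorem \ref{thm:coverage}(1) applies.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $0<\alpha<1$, $x_\alpha=\pi\log(5.5/\alpha)$ and $N>x_\alpha$. Put
\[
r_N=\sqrt{\frac{x_\alpha(N-1)V_N}{N(N-x_\alpha)}} .
\]
Then, for every $\gamma$,
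\[
\PP_\gamma\Bigl(\gamma\in B\bigl(P_N,\ |P_N|(e^{r_N}-1)\bigr)\Bigr)\ge1-\alpha .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:modulus}, $|T_N|^2<x_\alpha$ with probability at least $1-\alpha$. By \eqref{eq:algebra}, this inequality is equivalent to $|\overline Y|<r_N$. It implies $|\gamma-P_N|=|P_N|\,|e^{-\overline Y}-1|\le|P_N|(e^{r_N}-1)$.
\end{proof}

As $N\to\infty$, the ratio of this radius to that of $D_N(\alpha)$ tends to $\sqrt{x_\alpha/\log(1/\alpha)}$. This in turn tends to the optimal factor $\sqrt\pi$ as $\alpha\to0$.

\begin{remark}\label{rem:variance}
In \cite[Lemma 3.4]{AOO} the variance estimator is described as unbiased, and we have used the unbiased one. The formula printed there equals $V_N+|L_N|^2/(N-1)$. Parts (1) and (2) of Theorem \ref{thm:coverage} hold for that version too. It is larger than $V_N$, so the upper bounds persist. For the lower bounds, take $\gamma_N=e^{i\theta_N}$ with $N\theta_N\to0$. Then $|L_N|\le\theta_N+|T_N|\sqrt{Q_N}/N$. So Lemma \ref{lem:regimes}(2) and \eqref{eq:algebra} show that the ratio of the two versions tends to $1$ in probability.
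\end{remark}

\section{Numerical values and centring at the median}\label{sec:median}
\subsection{Values at the usual levels}
Table \ref{tab:values} evaluates our formulas; no simulation is involved. Let $t_{\alpha/2}$ be the upper $\alpha/2$-quantile of $G$. The second column is the limit in Theorem \ref{thm:coverage}(2) for $U_N(t_{\alpha/2})$, whose nominal error is $\alpha/2$. The third column is $\erfc(\sqrt{\log(1/\alpha)/\pi})$. By Lemmas \ref{lem:regimes}(2) and \ref{lem:transfer}, this is a lower bound for the limiting worst-case error of $D_N(\alpha)$. We have not determined that error exactly at fixed $\alpha$. The last two columns refer to Corollary \ref{cor:finite}.

\begin{table}[htbp]
\[
\begin{array}{c|cc|cc}
\alpha&\text{error of }U_N&\text{error of }D_N\text{ (lower bound)}&\text{least }N&\text{limiting radius ratio}\\ \hline
0.10&0.353&0.226&13&2.34\\
0.05&0.269&0.167&15&2.22\\
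0.01&0.146&0.087&20&2.07
\end{array}
\]
\caption{Worst-case errors, and the cost of the finite-sample disc}\label{tab:values}
\end{table}

\subsection{Centring at the median}
By Theorem \ref{thm:coverage}(3), the loss of coverage occurs only when $|\mu|/\sigma$ is at least of order $N$. It is suggested in \cite[\S4.4]{AOO}, on numerical evidence, that one should first subtract the median. Let $X^{(1)}\le\dots\le X^{(N)}$ be the order statistics, and put
\[
m=\lfloor N/2\rfloor,\qquad M_N=\tfrac12\bigl(X^{(m)}+X^{(m+1)}\bigr).
\]
Let $\widetilde P_N$ and $\widetilde V_N$ be $P_N$ and $V_N$ computed from the $X_j-M_N$, and let $Z_N=M_N+\widetilde P_N$. The first assertion below was conjectured in \cite[\S4.6]{AOO}.

\begin{theorem}
We have $Z_N\to\gamma$ almost surely. Moreover, for $0<\alpha<1$, the probability that
\[
\gamma\in B\Bigl(Z_N,\ |\widetilde P_N|\sqrt{\widetilde V_N\log(1/\alpha)/N}\Bigr)
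\]
does not depend on $\gamma$, and tends to $1-\alpha$ as $N\to\infty$.
\end{theorem}
\begin{proof}
The estimator and the disc are equivariant under increasing affine maps. So the coverage does not depend on $\gamma$, and we may take $\gamma=i$. Exactly $m$ of the $X_j-M_N$ are negative, and hence
\begin{equation}\label{eq:Z}
Z_N=M_N+e^{i\pi m/N}e^{\Lambda_N},\qquad\Lambda_N:=\frac1N\sum_{j=1}^N\log|X_j-M_N| .
\end{equation}

Let $\delta_N=\frac12(X^{(m+1)}-X^{(m)})$ and
\[
\Omega_N=\{|M_N|\le N^{-2/5},\ N^{-3}\le\delta_N\le N^{-4/5}\}.
\]
By Hoeffding's inequality, both middle order statistics lie in $[-N^{-2/5},N^{-2/5}]$ except with probability $O(e^{-cN^{1/5}})$. On that interval the density $p(x)=1/(\pi(1+x^2))$ lies between $1/(2\pi)$ and $1/\pi$. So $\delta_N$ is then comparable to a uniform spacing $D$, for which $\PP(D>t)=(1-t)^N$. It follows that $\PP(\Omega_N^c)=O(N^{-2})$.

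Now condition on $(M_N,\delta_N)$. Two of the numbers $|X_j-M_N|$ equal $\delta_N$. Up to order, the others are distributed as independent variables on $(\delta_N,\infty)$. Of these, $m-1$ have density proportional to $p(y-M_N)$, and $N-m-1$ have density proportional to $p(y+M_N)$. For $|t|\le1$ and $0\le\delta\le1/2$, put
\[
g_k(t,\delta)=\int_\delta^\infty(\log y)^k\,p(y+t)\,dy\Big/\int_\delta^\infty p(y+t)\,dy .
\]
Each $g_k$ is continuous, $g_1(\cdot,0)$ is smooth, and $g_1(t,\delta)=g_1(t,0)+O(\delta\log(1/\delta))$ uniformly in $t$. By \eqref{eq:moments}, $g_1(0,0)=0$ and $g_2(0,0)=\pi^2/4$. The conditional mean of $\Lambda_N$ is
\[
\frac{2\log\delta_N}N+\frac{m-1}N\,g_1(-M_N,\delta_N)+\frac{N-m-1}N\,g_1(M_N,\delta_N).
\]
The terms linear in $M_N$ cancel up to $O(1/N)$, so this mean is $O(N^{-4/5}\log N)$ on $\Omega_N$.

Since $g_4$ is bounded, the conditional fourth central moment of $\Lambda_N$ is $O(N^{-2})$ on $\Omega_N$. Hence $\E[\Lambda_N^4;\Omega_N]=O(N^{-2})$. By the Borel--Cantelli lemma, $M_N\to0$ and $\Lambda_N\to0$ almost surely. Then \eqref{eq:Z} gives $Z_N\to i$.

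By Lyapunov's theorem, the conditional law of $\sqrt N\Lambda_N$ tends to $N(0,\pi^2/4)$, uniformly on $\Omega_N$. By the central limit theorem for the median, $\sqrt NM_N\to N(0,\pi^2/4)$ in law. So the pair converges jointly, and the two limits are independent. From \eqref{eq:Z},
\[
\sqrt N(Z_N-i)=\sqrt N(M_N+i\Lambda_N)+o_{\PP}(1)\to\frac\pi{\sqrt2}\,Z_{0,1}\quad\text{in law}.
\]
The conditional Chebyshev inequality gives $N^{-1}\sum_j(\log|X_j-M_N|)^2\to\pi^2/4$ in probability. The sample variance of the imaginary parts also tends to $\pi^2/4$, because $m/N\to1/2$. Thus $\widetilde V_N\to\pi^2/2$ and $|\widetilde P_N|\to1$ in probability, and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
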